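# Minimax limits of the generalized varying coefficient model for asynchronous longitudinal data on a common schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

In a study run by protocol, all $n$ subjects follow one schedule, but response and covariate may be recorded at different times. We determine, up to constants, the minimax sup-norm risk of the generalized varying coefficient model on any such schedule with at least $\lceil a\rceil$ covariate times. Here $a$ is the mean-square smoothness of a bounded, nondegenerate covariate observed without error. The link is smooth, the coefficients have Hölder smoothness $r$, and the responses are sub-exponential with arbitrary dependence within subjects. The risk is $(\log n/n)^{1/2}$ plus an explicit modulus of the schedule, which also limits the identification of zero-valued subintervals.

For two periodic sequences of about $m$ visits, the modulus depends on the arithmetic of the ratio of the periods. When $1\le a<r$, its order is $m^{-a}$ for a rational ratio without coinciding visits, and $m^{-r(a+1)/(r+1)}$ for the golden ratio. For $a<r$ we also find its order on a shared Poisson schedule. For badly approximable ratios and large enough $n$, one estimator can be rate optimal for finitely many pairs $(r,a)$ with $a<r$ if and only if the pairs are totally ordered.

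## 1 Introduction

The generalized varying coefficient model (Hastie and Tibshirani, 1993) relates a response $Y(t)$ to the current value of a covariate $X(t)$ by

$$E\{Y(t)\mid X(t)\}=g\{\beta_0(t)+\beta_1(t)X(t)\},\qquad t\in\mathcal T=[0,1],\tag{1}$$

where the link $g$ is known. We ask how well $\beta_1$ and its zero set can be recovered when the two processes are sampled at different times and all subjects share those times.

Two kinds of methods are used for asynchronous data. The first aligns the measurements before fitting (Xiong and Dubin, 2010; Şentürk et al., 2013; Chang et al., 2023). The second weights each pair of measurements by their distance in time. In this way Cao et al. (2015) and Liu et al. (2023) obtain the pointwise rate $n^{-1/3}$. The theory of kernel weighting takes the visit times to be independent across subjects, with a smooth joint intensity. New subjects then supply ever closer pairs. On a common schedule they do not.

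A locally sparse estimate, which vanishes on whole subintervals, is easier to interpret (Lin et al., 2017). Zhong, Zhang and Zhang (2022) combine local sparsity with kernel weighting in their LocKer method. At the orders of bandwidth and number of knots that they indicate, their Theorem 1 gives the uniform rate $n^{-4r/(10r+5)}$. Their Theorem 2 gives recovery of the zero set. Two features of that work prompt the present one. The coefficient may be smoother than the covariate, and the bandwidth is chosen from the closest pair of visits within each subject. Together they suggest that a few nearly coinciding visits might suffice to recover a smooth coefficient.

In this paper we determine how far that idea can go on a common schedule. The closest results that we know concern mean estimation on a common grid (Cai and Yuan, 2011; Berger et al., 2024), where $m$ regularly spaced times leave a discretization error of order $m^{-r}$. There the quantity of interest is identified at every grid point. Here it need not be identified at any point. Diophantine approximation is known to affect minimax rates in boxcar deconvolution (Johnstone and Raimondo, 2004), through small eigenvalues of an operator. In our problem it enters through near coincidences of visits. The use of smooth functions that vanish at the sampling points comes from optimal recovery (Micchelli et al., 1976; Donoho, 1994).

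Under the assumptions of Section 3, we make three contributions. First, we give matching upper and lower bounds for an arbitrary common schedule, together with a limit on the recovery of zeros. The lower bound rests on two laws that produce the same data, although the slope vanishes under only one of them. Second, we evaluate the risk for periodic schedules and, when $a<r$, for Poisson schedules. It can be polynomially smaller than the worst-case error of interpolating the covariate. Third, for badly approximable periodic schedules we characterize when tuning from the data can be rate optimal.

Section 2 defines the modulus and the estimator, and Section 3 states the general bounds. Section 4 studies particular schedules and tuning. Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2 Methodology

### 2.1 Modulus of a schedule

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $n\ge3$. We observe

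$$Y_i(T_j),\ j=1,\dots,L,\qquad X_i(S_k),\ k=1,\dots,M.$$

The response times are distinct, and so are the covariate times. A response time may equal a covariate time.

Fix $r,a>0$, and put

$$p=\lceil a\rceil,\qquad \nu=a-p+1\in(0,1],\qquad \alpha=\min(a,1),\qquad \sigma_n=(\log n/n)^{1/2}.$$

We assume throughout that $L\ge1$ and $M\ge p$. Let $d_1(t)\le d_2(t)\le\cdots$ be the ordered distances from $t$ to the covariate times. Define

$$w_j=d_1(T_j)\cdots d_{p-1}(T_j)\,d_p(T_j)^{\nu},\qquad 
\omega=\max_{t\in\mathcal T}\ \min_j\ \max\{|t-T_j|^r,\ w_j\}.\tag{2}$$

The weight $w_j$ measures the error of interpolating the covariate at $T_j$. The modulus $\omega$ is small when every $t$ is near some response time of small weight. For $a\le1$ it is a local version of the closest-pair distance:

$$\omega=\max_t\ \min_{j,k}\ \max\{|t-T_j|^r,\ |T_j-S_k|^a\}.$$

We need two variants. Define $\tilde w_j$ and $\tilde\omega$ as in (2), using the distances from $T_j$ to all other visits, that is, to the entries of the list $S_1,\dots,S_M,(T_{j'})_{j'\ne j}$. Also put $\omega_0=\max_t\min_j|t-T_j|^r$, which is the modulus for synchronous observation. Then $\omega_0\le\tilde\omega\le\omega\le1$.

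### 2.2 Estimating equation

Let $R$ be the bound in the assumptions below. Interpolate $X_i$ by a polynomial of degree less than $p$ at the $p$ covariate times nearest to $T_j$. Let $\widehat X_{ij}$ be its value at $T_j$, truncated to $[-R,R]$. With $\mathbf X_{ij}=(1,\widehat X_{ij})^\top$, define

$$U_j(\gamma)=\frac1n\sum_{i=1}^n\mathbf X_{ij}\big[Y_i(T_j)-g(\mathbf X_{ij}^\top\gamma)\big].$$

This is the gradient of a concave function. Let $\hat\gamma_j=(\hat\gamma_{j0},\hat\gamma_{j1})^\top$ be the maximizer of that function over $[-R,R]^2$ with the smallest norm.

### 2.3 Algorithm

The constant $c_0$ below is sufficiently small and $C_0$ is sufficiently large. Both depend only on $r,a,R,g$.

**Step 1.** Put $\epsilon=\omega+\sigma_n$ and $\lambda=C_0\epsilon$. If $\epsilon>c_0$, set all estimates to zero and stop. Otherwise put $b=\epsilon^{1/r}$ and $K=\lfloor1/(3b)\rfloor$. For each $l=0,\dots,K$, choose $j(l)$ with $|T_{j(l)}-l/K|\le b$ and $w_{j(l)}\le\epsilon$. This is possible by (2).

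**Step 2.** Compute $\hat\gamma_{j(l)}$ for $l=0,\dots,K$.

**Step 3.** Given $t$, take the $\lceil r\rceil$ indices $l$ with $l/K$ nearest to $t$. Interpolate the points $(T_{j(l)},\hat\gamma_{j(l)})$ by a polynomial of degree less than $\lceil r\rceil$. Its value at $t$, truncated to $[-R,R]^2$, is $(\hat\beta_0(t),\tilde\beta_1(t))$.

**Step 4.** Put $\hat\beta_1(t)=\operatorname{sign}\{\tilde\beta_1(t)\}\,(|\tilde\beta_1(t)|-\lambda)_+$.

The estimator thus synchronizes the data, but only at selected response times where this can be done accurately.

## 3 Theoretical results

Let $f$ be a function on $\mathcal T$ with values in $\mathbb R$ or in $L^2$. Write $\|f\|_{(s)}$ for the largest of the sup norms of $f,\dots,f^{(\lceil s\rceil-1)}$ and the Hölder constant of $f^{(\lceil s\rceil-1)}$ with exponent $s-\lceil s\rceil+1$. This norm is nondecreasing in $s$. Write $\mathrm{NULL}(f)=\{t:f(t)=0\}$. Fix $R\ge2+2|g(0)|$.

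**Assumption 1.** The link is infinitely differentiable on $\mathbb R$, and $g'>0$.

**Assumption 2.** $\|\beta_0\|_{(r)}\le R$ and $\|\beta_1\|_{(r)}\le R$.

**Assumption 3.** For all $t$, $|X(t)|\le R$ and $\operatorname{var}X(t)\ge R^{-2}$. As a map into $L^2$, $\|X\|_{(a)}\le R$.

**Assumption 4.** For all $t$, $E\exp\{|Y(t)|/R\}\le2$.

Assumption 1 covers linear, logistic and Poisson regression. Assumption 2 corresponds to Assumption 1 of Zhong et al. (2022), and Assumption 3 takes the place of their conditions on the covariate. For the identity link, their Assumption 4 makes $E\{X(s)X(t)\}$ twice continuously differentiable, which gives smoothness $a=1$. No restriction is placed on the dependence between responses of one subject.

Let $\mathcal P=\mathcal P(r,a)$ be the class of laws satisfying (1) and these assumptions. Let $\mathcal E=\mathcal E(r,a)$ be the *exogenous* subclass, in which (1) also holds conditionally on the whole path of $X$. For a class $\mathcal Q$, put

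$$\mathcal R(\mathcal Q)=\inf_{\check\beta_1}\ \sup_{P\in\mathcal Q}E_P\|\check\beta_1-\beta_1\|_\infty,$$

where the infimum is over all estimators. In this section, $c$ and $C$ are positive constants depending only on $r,a,R,g$. In particular, they do not depend on the schedule.

**Theorem 1.** *Under Assumptions 1–4, for every schedule with $M\ge\lceil a\rceil$ and every $n\ge3$,*

$$c(\omega+\sigma_n)\le\mathcal R(\mathcal P)\le C(\omega+\sigma_n),\qquad \mathcal R(\mathcal E)\ge c(\tilde\omega+\sigma_n).$$

*The estimator of Section 2.3 attains the upper bound, for $\beta_0$ as well as $\beta_1$.*

Hence the LocKer rate is attainable over $\mathcal P$ on a sequence of common schedules if and only if $\omega=O(n^{-4r/(10r+5)})$. The next theorem concerns the zero set.

**Theorem 2.** *Under the conditions of Theorem 1, the following hold.*

*(a) For every law in $\mathcal P$, with probability at least $1-C/n$,*
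$$\mathrm{NULL}(\beta_1)\subset\mathrm{NULL}(\hat\beta_1)\subset\{t:|\beta_1(t)|\le C(\omega+\sigma_n)\}.$$

*(b) There are $P_0,P_1\in\mathcal P$ with the same law of the covariate process and the same law of the data, such that $\beta_1\equiv0$ under $P_0$. Under $P_1$, we have $\beta_1\ge c\omega$ on an interval of length $\omega^{1/r}/4$, and $\beta_1\ge c\min_jw_j$ everywhere.*

*(c) Suppose that $\max_jw_j\le c$, and put $\epsilon_0=\omega_0+\sigma_n$. There is an estimated set $\widehat N$ such that, for every law in $\mathcal E$, with probability at least $1-C/n$,*
$$\{t:\beta_1(s)=0\text{ whenever }|s-t|\le C\epsilon_0^{1/r}\}\subset\widehat N\subset\{t:|\beta_1(t)|\le C\epsilon_0\}.$$

By (b), the term $\omega$ in (a) cannot be reduced, even with infinitely many subjects and a known covariate law. If no visits coincide, then $\min_jw_j>0$. Model (1) then cannot distinguish $\mathrm{NULL}(\beta_1)=\mathcal T$ from $\mathrm{NULL}(\beta_1)=\varnothing$. By (c), exogeneity restores the synchronous resolution for zero-valued subintervals, although the lower bound $c\tilde\omega$ for estimation remains.

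## 4 Studies of particular schedules

In both families below, $\tilde\omega\asymp\omega$. Theorem 1 therefore gives $\mathcal R(\mathcal E)\asymp\mathcal R(\mathcal P)\asymp\omega+\sigma_n$.

### 4.1 Periodic schedules

Let the covariate times be $k/m$, $k=0,\dots,m$. Let the response times be

$$T_j=(\phi+j\theta)/m,\qquad j=0,\dots,J=\lfloor(m-\phi)/\theta\rfloor.$$

Here $\theta>0$ is the ratio of the periods, and $\phi\in[0,\theta)$ is the offset. Write $\langle x\rangle$ for the distance from $x$ to the nearest integer, and read $0^{-r}$ as $\infty$.

**Theorem 3.** *Fix $\theta_0\ge1$. Uniformly over $\theta\in[1/\theta_0,\theta_0]$, all offsets and all sufficiently large $m$,*

$$\tilde\omega\asymp\omega\asymp m^{-r}+\sup_{q\ge1}\min\Big\{m^{-a}\Big(\frac{\Delta_q}{q}\Big)^{\alpha},\ (m\langle q\theta\rangle)^{-r}\Big\},\tag{3}$$

*where $q$ runs over the integers and $\Delta_q=\min\{1,\langle q\phi\rangle+m\langle q\theta\rangle\}$.*

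For $a\ge r$ this is the synchronous order $m^{-r}$. For $a<r$ the order depends on $\theta$. If $q\theta$ is close to an integer, the pattern of gaps between the two schedules nearly repeats. Close pairs can then be absent for a long stretch.

The irrationality exponent $\mu\in[2,\infty]$ of an irrational $\theta$ is the supremum of those $\mu'$ for which $\langle q\theta\rangle\le q^{1-\mu'}$ infinitely often. It equals 2 for almost every $\theta$. The number $\theta$ is badly approximable if $\inf_q q\langle q\theta\rangle>0$. The golden ratio is an example. Put

$$e_\mu=a+\frac{\alpha(r-a)}{\alpha+r(\mu-1)},\qquad\text{so that}\quad e_2=\frac{r(a+\alpha)}{r+\alpha},\quad e_\infty=a.$$

**Corollary 1.** *Let $a<r$, fix $\theta$ and $\phi$, and let $m\to\infty$.*

*(a) If $\theta$ is rational with reduced denominator $q$, then $\omega\asymp m^{-a}$ when $q\phi\notin\mathbb Z$, and $\omega\asymp m^{-r}$ when $q\phi\in\mathbb Z$.*

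*(b) If $\theta$ is badly approximable, then $\omega\asymp m^{-e_2}$.*

*(c) If $\theta$ is irrational with exponent $\mu$, then $\liminf_m\log(1/\omega)/\log m=e_\mu$.*

### 4.2 Random schedules

Now let the response and covariate times be independent Poisson processes of rate $m$ on $\mathcal T$. This is essentially the visit law in the simulations of Zhong et al. (2022), except that one draw is shared by all subjects. Risks are conditional on the draw.

**Theorem 4.** *Let $a<r$. Put $\kappa=a$ if $a\le1$, and $\kappa=2-\lfloor a\rfloor$ if $a\ge1$. With probability tending to one as $m\to\infty$,*

$$c\epsilon_m\le\tilde\omega\le\omega\le C\epsilon_m,\qquad \epsilon_m=m^{-e_2}(\log m)^{\kappa r/(r+\alpha)},$$

*where $c$ and $C$ depend only on $r$ and $a$.*

Compared with the golden ratio, the random schedule has a larger modulus for $a<2$, one of the same order for $2\le a<3$, and a smaller one for $a\ge3$. Table 1 gives examples.

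**Table 1.** Order of $\omega$ when $r=3$.

| Schedule | $a=1$ | $a=2$ |
|---|---|---|
| Synchronous, equally spaced | $m^{-3}$ | $m^{-3}$ |
| Golden ratio, any offset | $m^{-3/2}$ | $m^{-9/4}$ |
| Shared Poisson | $m^{-3/2}(\log m)^{3/4}$ | $m^{-9/4}$ |
| Rational ratio, no coinciding visits | $m^{-1}$ | $m^{-2}$ |

### 4.3 Selection of tuning parameters

Our estimator uses $r$ and $a$, whereas LocKer chooses its bandwidth and number of basis functions from the data. The following result limits every such rule. We order pairs $(r,a)$ coordinatewise.

**Theorem 5.** *Take the periodic schedule with fixed $\phi$ and fixed badly approximable $\theta$. Let $\mathcal F$ be a finite set of pairs $(r,a)$ with $0<a<r$. Let $m\to\infty$, with $\sigma_n\le m^{-r}$ for all these pairs. A single estimator of $\beta_1$ can have maximal risk $O(m^{-e_2(r,a)})$ on every $\mathcal P(r,a)$, $(r,a)\in\mathcal F$, if and only if $\mathcal F$ is totally ordered. The same holds for the classes $\mathcal E(r,a)$.*

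*If two pairs satisfy $r_1<r_2$ and $a_1>a_2$, then, whatever the sample size, every estimator has maximal risk at least $cm^{-e_2(r_1,a_2)}$ on $\mathcal E(r_1,a_1)\cup\mathcal E(r_2,a_2)$.*

For example, the pairs $(2,5/4)$ and $(3,1)$ each have minimax rate $m^{-3/2}$. No estimator does better than order $m^{-4/3}$ on both. The data cannot tell a fluctuation of the coefficient from an unobserved fluctuation of the covariate. For the general theory of estimation over unions of classes, see Cai and Low (2004).

## 5 Conclusion and discussion

On a common schedule, the modulus (2) determines how accurately model (1) can be estimated, and it limits the recovery of zeros. What matters is how often the two schedules nearly meet.

These results do not determine the optimal rate when subjects have independent schedules, which is the setting of the theorems of Zhong et al. (2022). For the exogenous class, our bounds need not match when $\tilde\omega$ is much smaller than $\omega$. The term $\sigma_n$ reflects unrestricted dependence within subjects, and it may be reduced under stronger conditions. Measurement error in the covariate is not treated.

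## Supplementary Material

### S1 Upper bounds

**Lemma 1.** *Let $f$ take values in $\mathbb R$ or $L^2$, and put $k=\lceil s\rceil$. Let $Q$ be its interpolating polynomial of degree less than $k$ at distinct points $z_1,\dots,z_k\in\mathcal T$, ordered by distance from $t$. Then*

$$|f(t)-Q(t)|\le\|f\|_{(s)}\,|t-z_1|\cdots|t-z_{k-1}|\,|t-z_k|^{s-k+1}.$$

*Proof.* By duality we may take $f$ real. We may also assume that $t$ is not a node. Sort $t,z_1,\dots,z_k$ as $y_0<\dots<y_k$, and put $D=y_k-y_0\ge|t-z_k|$. The error equals $f[y_0,\dots,y_k]\prod_i(t-z_i)$. By the recursion and the mean value theorem for divided differences,

$$f[y_0,\dots,y_k]=\frac{f^{(k-1)}(x)-f^{(k-1)}(x')}{(k-1)!\,D}$$

for some $x,x'\in[y_0,y_k]$. Its absolute value is at most $\|f\|_{(s)}D^{s-k}\le\|f\|_{(s)}|t-z_k|^{s-k}$. ∎

**Lemma 2.** *Put $\gamma=(\beta_0(T_j),\beta_1(T_j))^\top$. If $w_j\le c$ and $n\ge C$, then with probability at least $1-Cn^{-1-1/(2r)}$,*

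$$|\hat\gamma_j-\gamma|\le C(w_j+\sigma_n).$$

*On $\mathcal E$, the bound improves to $C(|\beta_1(T_j)|w_j+\sigma_n)$.*

*Proof.* Drop the subject index. Lemma 1 gives $\|\widehat X_j-X(T_j)\|_{L^2}\le Rw_j$, since truncation does not increase the error. Hence $\operatorname{var}\widehat X_j\ge(2R)^{-2}$ for small $w_j$. By Hoeffding's inequality, the smallest eigenvalue of $n^{-1}\sum_i\mathbf X_{ij}\mathbf X_{ij}^\top$ is at least $c$, except with probability $C\exp(-cn)$.

The derivative $g'$ is bounded below on $[-R-R^2,R+R^2]$. Optimality gives $U_j(\hat\gamma_j)^\top(\hat\gamma_j-\gamma)\ge0$. Therefore

$$c|\hat\gamma_j-\gamma|^2\le\{U_j(\gamma)-U_j(\hat\gamma_j)\}^\top(\hat\gamma_j-\gamma)\le|U_j(\gamma)|\,|\hat\gamma_j-\gamma|.$$

Put $\mathring Y=Y(T_j)-g\{\gamma_0+\gamma_1X(T_j)\}$. By (1),

$$EU_j(\gamma)=E\big[(0,\widehat X_j-X(T_j))^\top\mathring Y\big]+E\big[\mathbf X_j\{g(\gamma_0+\gamma_1X(T_j))-g(\gamma_0+\gamma_1\widehat X_j)\}\big].$$

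The first term has norm at most $Cw_j$ by the Cauchy–Schwarz inequality, and it vanishes on $\mathcal E$. The second has norm at most $C|\gamma_1|w_j$. The summands of $U_j(\gamma)$ are independent and uniformly sub-exponential. Bernstein's inequality gives $|U_j(\gamma)-EU_j(\gamma)|\le C\sigma_n$ with the required probability. ∎

*Proof of the upper bound in Theorem 1 and of Theorem 2(a).* We show that

$$P\big\{\max(\|\hat\beta_0-\beta_0\|_\infty,\|\tilde\beta_1-\beta_1\|_\infty)>\lambda\big\}\le C/n.\tag{4}$$

If $\epsilon>c_0$, this holds once $C_0\ge R/c_0$. Otherwise $n$ and $K$ are large, and $K+1\le Cn^{1/(2r)}$. By Lemma 2, all estimates in Step 2 have error at most $C\epsilon$, except with probability $C/n$.

The nodes used at $t$ lie within $Cb$ of $t$. They are separated by at least $1/K-2b\ge b$. Their Lagrange basis polynomials are therefore bounded at $t$ by a constant. By Lemma 1, interpolating the true coefficients costs at most $Cb^r=C\epsilon$. This proves (4).

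Outside the event in (4), we have $\|\hat\beta_1-\beta_1\|_\infty\le2\lambda$, and $\hat\beta_1$ vanishes wherever $\beta_1$ does. This gives Theorem 2(a). The error never exceeds $2R$, so the bound in expectation also follows. ∎

*Proof of Theorem 2(c).* If $\epsilon_0>c_0$, take $\widehat N=\mathcal T$. Otherwise run Steps 1 and 2 with $\epsilon_0$ in place of $\epsilon$, omitting the condition on $w_{j(l)}$. Since $\max_jw_j$ is small, Lemma 2 gives

$$|\hat\gamma_{j1}-\beta_1(T_j)|\le|\beta_1(T_j)|/2+C_1\sigma_n$$

at all selected times, except with probability $C/n$.

Put $t$ in $\widehat N$ when $|\hat\gamma_{j1}|\le C_1\sigma_n$ at each node that Step 3 would use for $t$. This holds if $\beta_1$ vanishes at those nodes. Conversely, it implies $|\beta_1(T_j)|\le4C_1\sigma_n$ at those nodes. Interpolation then gives $|\beta_1(t)|\le C\epsilon_0$. ∎

### S2 Functions that vanish at the covariate times

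Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and is supported in $[-1/2,1/2]$.

**Lemma 3.** *There is $C=C(a)$ with the following properties.*

*(i) Some real function $u$ satisfies $\|u\|_{(a)}\le C$, $u(S_k)=0$ for all $k$, and $|u(T_j)|\ge w_j$ for all $j$.*

*(ii) If $|y_j|\le\tilde w_j$ for all $j$, some real function $u$ satisfies $\|u\|_{(a)}\le C$, $u(S_k)=0$ for all $k$, and $u(T_j)=y_j$ for all $j$.*

*Proof.* Given a centre $x$, a radius $\rho\in(0,1]$ and roots $z_1,\dots,z_{p-1}$ within $\rho$ of $x$, define the block

$$B(t)=\rho^{\nu}\chi\{(t-x)/\rho\}\prod_{i<p}(t-z_i).$$

Then $|B^{(l)}|\le C\rho^{a-l}$ for $l\le p$, and so $\|B\|_{(a)}\le C$. A sum of blocks with coefficients in $[-1,1]$ also has bounded norm if each point lies in boundedly many supports. Indeed, only boundedly many blocks then contribute at any two given points.

(i) Discard the response times with $w_j=0$. Among those remaining, select a time $x$ with the largest $d_p(x)$. Remove all remaining times within $d_p(x)/4$ of it, and repeat. For each selected $x$, let $B_x$ have centre $x$ and radius $d_p(x)$, with the $p-1$ nearest covariate times as roots.

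The other covariate times are at distance at least $d_p(x)$ from $x$. Hence $B_x$ vanishes at every $S_k$. For the same reason, we can choose a sign so that $\pm B_x(t)\prod_k(t-S_k)\ge0$ for all $t$. Let $u$ be the sum of these signed blocks. There is no cancellation in this sum.

If $T_j$ was removed when $x$ was selected, the cutoff in $B_x$ equals one at $T_j$, and $d_p(x)\ge d_p(T_j)$. The product of the distances from $T_j$ to any $p-1$ covariate times is at least $d_1(T_j)\cdots d_{p-1}(T_j)$. Thus $|u(T_j)|\ge|B_x(T_j)|\ge w_j$.

It remains to bound the overlap. The function $d_p$ is 1-Lipschitz. If $t$ lies in the support of $B_x$, then $d_p(x)/2\le d_p(t)\le3d_p(x)/2$. All such centres lie within $d_p(t)$ of $t$ and are at least $d_p(t)/6$ apart. There are at most 13 of them.

(ii) For each $j$ with $\tilde w_j>0$, let $B_j$ have centre $T_j$. Take as roots the $p-1$ nearest other visits, and as radius the distance to the $p$th. Then $|B_j(T_j)|=\tilde w_j$, and $B_j$ vanishes at all other visits. Put $u=\sum_jy_jB_j/B_j(T_j)$, summing over these $j$.

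If $t$ lies in the support of $B_j$, fewer than $p$ other response times lie between $t$ and $T_j$. So at most $2p$ supports contain $t$. ∎

Let $t^*$ attain the maximum in (2). Every $T_j$ with $|T_j-t^*|<\omega^{1/r}$ has $w_j\ge\omega$. Hence $\delta^*(t)=\omega\chi\{(t-t^*)/\omega^{1/r}\}$ satisfies

$$\|\delta^*\|_{(r)}\le C,\qquad 0\le\delta^*(T_j)\le w_j\quad\text{for all }j.\tag{5}$$

It equals $\omega$ on a subinterval of $\mathcal T$ of length $\omega^{1/r}/4$. Define $\tilde\delta^*$ in the same way from $\tilde\omega$ and $\tilde w_j$.

### S3 Lower bounds

In each construction we specify a random mean $\Lambda(t)$ with $|\Lambda(t)-g(0)|\le1$. Given all latent variables, the responses are independent, take the values $g(0)\pm1$, and have means $\Lambda(t)$. Assumption 4 then holds.

*Proof of Theorem 2(b).* Let $u$ be the function of Lemma 3(i), multiplied by a small constant $c_1$. Choose $c_1$ so that $\|\cos(z+xu)\|_{(a)}\le2$ for all real $z$ and all $|x|\le1$. With a constant $c_2$ much smaller than $c_1$, put

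$$\delta=c_2(\delta^*+\min_jw_j).$$

By (5), $\|\delta\|_{(r)}\le Cc_2$ and $|\delta(T_j)|\le(2c_2/c_1)|u(T_j)|$.

Let $\Theta$ be uniform on $[0,2\pi)$, and let $\xi,\xi'$ be uniform on $[-1,1]$, all independent. Define

$$X^{(0)}(t)=\cos\{\Theta+\xi'u(t)\},\qquad X^{(1)}(t)=\cos\{\Theta+\xi u(t)\}.$$

These processes have the same law and have variance $1/2$. They satisfy Assumption 3, and both equal $\cos\Theta$ at every covariate time. We now construct one set of observed responses that obeys (1) with either covariate.

Put $\bar g(x)=(2\pi)^{-1}\int_0^{2\pi}g(x\cos v)\,dv$, and let

$$G_j(v)=g\{\delta(T_j)\cos v\}-\bar g\{\delta(T_j)\},\qquad A_j(v)=\int_0^vG_j(z)\,dz.$$

Both functions are $2\pi$-periodic and bounded by $C|\delta(T_j)|$. Let $\psi(x)=\tfrac32(1-x^2)$ and $W_j=\Theta+\xi u(T_j)\pmod{2\pi}$. Put $D_j=0$ if $\delta(T_j)=0$. Otherwise put

$$D_j=\frac1{u(T_j)}\frac{\partial}{\partial\xi}\big[\psi(\xi)A_j\{\Theta+\xi u(T_j)\}\big]=\psi(\xi)G_j(W_j)+\psi'(\xi)\frac{A_j(W_j)}{u(T_j)}.\tag{6}$$

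Then $|D_j|\le Cc_2/c_1$. Thus $\Lambda(T_j)=\bar g\{\delta(T_j)\}+D_j$ is an admissible mean for small $c_2$.

Since $\psi(\pm1)=0$, the first expression in (6) gives $E(D_j\mid\Theta,\xi')=0$. Hence

$$E\{Y(T_j)\mid X^{(0)}(T_j)\}=\bar g\{\delta(T_j)\}.$$

On the other hand, $W_j$ is independent of $\xi$, with $E\psi(\xi)=1$ and $E\psi'(\xi)=0$. The second expression in (6) gives $E(D_j\mid W_j)=G_j(W_j)$. Hence

$$E\{Y(T_j)\mid X^{(1)}(T_j)\}=g\{\delta(T_j)X^{(1)}(T_j)\}.$$

Let $P_0$ have covariate $X^{(0)}$ and coefficients $(g^{-1}\circ\bar g\circ\delta,\,0)$. Let $P_1$ have covariate $X^{(1)}$ and coefficients $(0,\delta)$. At times other than the $T_j$, take $\Lambda(t)$ to be the corresponding right side of (1). The function $g^{-1}\circ\bar g$ is smooth and vanishes at zero, so Assumption 2 holds for small $c_2$. Both laws belong to $\mathcal P$, and their observed data coincide. ∎

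*Proof of the lower bounds in Theorem 1.* If two laws give the same data distribution, every estimator has, under one of them, risk at least half the distance between their slopes. Theorem 2(b) therefore gives $\mathcal R(\mathcal P)\ge c\omega$.

*The term $\tilde\omega$.* Put $\delta=c\tilde\delta^*$. For small $c$, Lemma 3(ii) gives $u$ with $u(S_k)=0$ and $u(T_j)=\delta(T_j)$, where $\|u\|_{(a)}\le1/2$ and $\|\delta\|_{(r)}\le1/2$. Let $Z$ be a uniform random sign. Choose $\beta^*\in(0,1]$ so that $|g(x)-g(0)|\le1$ for $|x|\le2\beta^*$. Take $\beta_0=0$ and $\Lambda(t)=g\{\beta_1(t)X(t)\}$, with

$$\begin{aligned}Q_0:&\quad X(t)=Z,&&\beta_1(t)=\beta^*\{1+\delta(t)\},\\ Q_1:&\quad X(t)=Z\{1+u(t)\},&&\beta_1(t)=\beta^*.\end{aligned}\tag{7}$$

Both laws lie in $\mathcal E$. Their covariates agree at all $S_k$, and their linear predictors agree at all $T_j$. So the data have the same law, and $\mathcal R(\mathcal E)\ge c\tilde\omega$. The two data laws would also agree for conditionally independent Gaussian, Bernoulli or Poisson responses.

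*The term $\sigma_n$.* We use Theorem 2.5 of Tsybakov (2009) in the following form. Suppose that $N+1\ge3$ parameters are pairwise $2s$ apart, and that each data law has Kullback–Leibler divergence at most $(\log N)/10$ from the first. Then the minimax risk is at least an absolute constant times $s$.

Put $\eta=c_3\sigma_n$ and $N=\lfloor\eta^{-1/r}\rfloor$. For $1\le l\le N$, let

$$\delta_l(t)=c_4\eta\,\chi\{2(Nt-l+1/2)\}.$$

These functions have disjoint supports, and $\|\delta_l\|_{(r)}\le R$ for small $c_4$. Take $X(t)=Z$. Let $\zeta_1,\dots,\zeta_N$ be random signs, independent of each other and of $Z$. Set

$$\Lambda(t)=g(0)+\eta^{-1}\sum_{l=1}^N\zeta_l\big[g\{\delta_l(t)Z\}-g(0)\big],$$

which is admissible for small $c_4$.

Under hypothesis 0, all signs have mean zero. Under hypothesis $l$, only $\zeta_l$ changes, to have mean $\eta$. The resulting laws lie in $\mathcal E$, with coefficients $(0,0)$ and $(0,\delta_l)$. The data are generated from $(Z,\zeta_1,\dots,\zeta_N)$ by the same rule under every hypothesis. Each divergence is therefore at most $n\eta^2=c_3^2\log n$. For small $c_3$ and large $n$, this is at most $(\log N)/10$.

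Thus $\mathcal R(\mathcal E)\ge c\sigma_n$ for large $n$. Smaller $n$ are covered because the minimax risk is nonincreasing in $n$. Since $\mathcal E\subset\mathcal P$, the proof is complete. ∎

### S4 Periodic schedules

We use Dirichlet's theorem: for every integer $N\ge1$ there are coprime integers $z,q$ with $1\le q\le N$ and $|q\theta-z|\le1/(N+1)$.

*Proof of Theorem 3.* Constants may now depend on $\theta_0$. Put $x_j=\phi+j\theta$. The covariate time nearest to $T_j$ is at distance $\langle x_j\rangle/m$. All other visits are at distance at least $c/m$, and $d_p(T_j)\le p/m$. Hence

$$\tilde w_j\asymp w_j\asymp m^{-a}\langle x_j\rangle^{\alpha},\tag{8}$$

and so $\tilde\omega\asymp\omega$. Let $\Omega$ be the right side of (3).

*Upper bound.* Put $N=\lceil m\Omega^{1/r}\rceil$. Since $m^{-r}\le\Omega\le m^{-r}+m^{-a}$, we have $N\le2m\Omega^{1/r}$. For large $m$ we also have $N\le\min(J,m)$. Take $z,q$ from Dirichlet's theorem, and put $\eta=q\theta-z$. Then $|\eta|=\langle q\theta\rangle$ and $(m|\eta|)^{-r}>\Omega$. The definition of $\Omega$ forces

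$$m^{-a}(\Delta_q/q)^{\alpha}\le\Omega.$$

Consider $q$ consecutive indices $j_0,\dots,j_0+q-1$ in $\{0,\dots,J\}$. Write $qx_{j_0}=A+v$, where $A$ is an integer and

$$|v|=\langle q\phi+j_0\eta\rangle\le C\Delta_q.$$

By coprimality, $q$ divides $A+iz$ for some $0\le i<q$. Also $q|\eta|\le\min(1,m|\eta|)\le\Delta_q$. Therefore

$$\langle x_{j_0+i}\rangle\le(|v|+q|\eta|)/q\le C\Delta_q/q.$$

By (8), any $q$ consecutive response times include one of weight at most $C\Omega$. Every $t$ lies within $q\theta/m\le C\Omega^{1/r}$ of such a time. Hence $\omega\le C\Omega$.

*Lower bound.* The midpoint of two consecutive response times gives $\omega\ge cm^{-r}$. Now fix any $q\ge1$, and choose an integer $z$ so that $\eta=q\theta-z$ has $|\eta|=\langle q\theta\rangle$. Define

$$f(t)=\big\langle q\phi+\eta(mt-\phi)/\theta\big\rangle,\qquad \ell=m|\eta|/\theta.$$

Then $f$ is $\ell$-Lipschitz, and $f(T_j)=\langle qx_j\rangle\le q\langle x_j\rangle$. Let $f$ attain its maximum $f^*$ over $\mathcal T$ at $t_1$. We have $f^*\ge f(T_0)=\langle q\phi\rangle$. The expression inside the brackets ranges over an interval of length $\ell$, so also $f^*\ge\min(\ell,1)/2$. Together these give $f^*\ge c\Delta_q$.

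If $|T_j-t_1|\le\min(1,1/\ell)/4$, then $f(T_j)\ge f^*/2$, and so $\langle x_j\rangle\ge c\Delta_q/q$. Evaluating (2) at $t_1$ gives

$$\omega\ge c\min\{1,\ \ell^{-r},\ m^{-a}(\Delta_q/q)^{\alpha}\}.$$

The last entry is at most one. Taking the supremum over $q$ completes the proof. ∎

*Proof of Corollary 1.* We always have $\Omega\le2m^{-a}$.

In (a), if $q\phi\notin\mathbb Z$, the $q$th term in (3) is of order $m^{-a}$. If $q\phi\in\mathbb Z$, one of every $q$ consecutive $x_j$ is an integer. Its weight is zero, and so $\omega\asymp m^{-r}$.

For $\mu'>1$, put $Q=m^{(r-a)/\{\alpha+r(\mu'-1)\}}$. Then

$$m^{-a}Q^{-\alpha}=m^{-r}Q^{r(\mu'-1)}=m^{-e_{\mu'}}\ge m^{-r}.$$

Suppose that $\langle q\theta\rangle\ge cq^{1-\mu'}$ for all $q$. Use the first entry of the minimum in (3) for $q\ge Q$, and the second for $q<Q$. This gives $\Omega\le Cm^{-e_{\mu'}}$. The argument applies with $\mu'=2$ in (b), and with every $\mu'>\mu$ in (c).

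For the lower bound in (b), take $\mu'=2$. Dirichlet's theorem gives $q\le Q$ with $\langle q\theta\rangle\le1/Q$. Moreover, $m\langle q\theta\rangle\ge cm/Q\ge c$, so $\Delta_q\ge c$. Both entries of the minimum are at least $cm^{-e_2}$.

For the lower bound in (c), take $1<\mu'<\mu$. There are infinitely many $q$ with $0<\langle q\theta\rangle\le q^{1-\mu'}$. For each of them, put

$$m=\big\lceil(q^{\alpha}\langle q\theta\rangle^{-r})^{1/(r-a)}\big\rceil.$$

Then $m\langle q\theta\rangle\ge1$, so $\Delta_q=1$. Both entries of the minimum are of order $m^{-a}q^{-\alpha}$, and $q\le Q$. Thus $\Omega\ge cm^{-e_{\mu'}}$ for infinitely many $m$. Let $\mu'\to\mu$ in the two bounds, using $\Omega\le2m^{-a}$ when $\mu=\infty$. ∎

### S5 Random schedules

We use two facts about a Poisson process (Last and Penrose, 2017, Theorems 4.1 and 20.4). By the Mecke formula, the expected number of points with a given property is the integral, against the intensity, of the probability that an added point has that property. By the Harris inequality, if finitely many events are preserved by deleting points, the probability of their intersection is at least the product of their probabilities.

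*Proof of Theorem 4.* Let $V(x)$ be the volume of

$$\{0<y_1<\dots<y_p<1:\ y_1\cdots y_{p-1}y_p^{\nu}\le x\}.$$

We first show that, as $x\to0$,

$$V(x)\asymp\begin{cases}x^{1/a},&a\le1,\\ x\{\log(1/x)\}^{\lfloor a\rfloor-1},&a\ge1.\end{cases}\tag{9}$$

This is immediate for $p=1$. A product of $l$ independent uniform variables has distribution function $F_l(z)=z\sum_{i=0}^{l-1}\{\log(1/z)\}^i/i!$ on $(0,1]$. For $p\ge2$, fixing $y_p=y$ gives

$$V(x)=\frac1{(p-1)!}\int_0^1y^{p-1}F_{p-1}(xy^{-a})\,dy\asymp x^{p/a}+x\int_{x^{1/a}}^1y^{-\nu}\{1+\log(y^a/x)\}^{p-2}\,dy.$$

The last integral has order $\{\log(1/x)\}^{p-2}$ if $\nu<1$, and order $\{\log(1/x)\}^{p-1}$ if $\nu=1$. This proves (9).

Fix $\tau>0$. Put $\epsilon=\tau\epsilon_m$, $x=m^a\epsilon$ and $N=\lceil m\epsilon^{1/r}\rceil$. Since $a<r$, both $1/x$ and $N$ grow polynomially in $m$. Also $m/N=m^{v+o(1)}$, where $v=(a+\alpha)/(r+\alpha)>0$. By (9),

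$$NV(x)\asymp\tau^{1/r+1/\alpha}\log m\tag{10}$$

for large $m$, with constants independent of $\tau$. Rescale time by $m$, so that both processes have rate one and all weights are multiplied by $m^a$. Divide the line into unit cells.

*Upper bound.* Call a cell good if the following three conditions hold.

- It contains exactly one response time, which lies in its left half.
- It contains exactly $p$ covariate times, all within $1/2$ to the right of that response time.
- Their ordered distances from it satisfy $y_1\cdots y_{p-1}y_p^{\nu}\le x$.

Halving all coordinates in the set that defines $V(x)$ shows that a cell is good with probability at least $cV(x)$. Different cells are independent. Further covariate times can only reduce a weight, so a good cell contains a response time of rescaled weight at most $x$.

The probability that some $N$ consecutive cells in $[0,m]$ include no good cell is at most $m\exp\{-cNV(x)\}$. By (10), this tends to zero when $\tau$ is large. Outside that event, $\omega\le C\epsilon$.

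*Lower bound.* Extend both processes to the whole line. For a response time, let $w^*$ be its rescaled weight $\tilde w$, computed from the extended processes with all distances truncated at one. Both changes can only reduce the weight. Let $E_i$ be the event that no response time in cell $i$ has $w^*\le x$.

The distances from an added response time to the other visits form a Poisson process of rate four on $(0,\infty)$. We bound the probability that the added time has $w^*\le x$ in three cases.

- At least $p$ distances are below one. The first $p$ distances have joint density at most $4^p$, so this case contributes at most $4^pV(x)$.
- Exactly $l$ distances are below one, where $1\le l<p$. This contributes at most $F_l(x)$, which is at most $CV(x)$ because $l\le\lfloor a\rfloor$.
- No distance is below one. Then $w^*=1>x$.

The Mecke formula gives $P(E_i)\ge1-CV(x)$. Each $E_i$ is preserved by deleting visits of either type. By the Harris inequality and (10), all events in a run of $2N$ consecutive cells hold with probability at least

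$$\{1-CV(x)\}^{2N}\ge m^{-v/2},$$

provided that $\tau$ is small.

The event $E_i$ depends only on cells $i-1$, $i$ and $i+1$. Runs separated by two cells are therefore independent, and $[0,m]$ contains $m^{v+o(1)}$ such runs. With probability tending to one, all events hold in some run. Evaluating the definition of $\tilde\omega$ at its midpoint gives $\tilde\omega\ge\epsilon$. ∎

### S6 Selection of tuning parameters

*Proof of Theorem 5.* If $\mathcal F$ is not totally ordered, it contains pairs with $r_1<r_2$ and $a_1>a_2$. Then $a_2<r_1$. Apply construction (7) with smoothness $(r_1,a_2)$. The covariate under $Q_0$ is constant in time, so $Q_0\in\mathcal E(r_1,a_1)$. The coefficients under $Q_1$ are constant, so $Q_1\in\mathcal E(r_2,a_2)$.

The two laws give the same data. By Theorem 3 and Corollary 1(b), their slopes differ by at least $cm^{-e_2(r_1,a_2)}$. This proves the stated lower bound. The exponent $e_2(r,a)$ equals $2ra/(r+a)$ for $a\le1$, and $r(a+1)/(r+1)$ for $a\ge1$. It is strictly increasing in each argument. Hence the two optimal rates cannot both be attained.

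If $\mathcal F$ is totally ordered, we use a form of Lepski's (1990) method. List the pairs from the smoothest to the roughest, so that the classes increase. Let $\tilde\beta_1^{[i]}$ and $\lambda_i$ be the estimate from Step 3 and the threshold for the $i$th pair. At each $t$, start from $\tilde\beta_1^{[1]}(t)$ and project successively onto the intervals

$$I_i(t)=[\tilde\beta_1^{[i]}(t)-\lambda_i,\ \tilde\beta_1^{[i]}(t)+\lambda_i],\qquad i=1,\dots,|\mathcal F|.$$

The result stays in $[-R,R]$.

Suppose that the true law lies in the $i$th class. By (4), except with probability $C/n$, we have $\beta_1(t)\in I_{i'}(t)$ for all $t$ and all $i'\ge i$. After the $i$th projection the error is at most $2\lambda_i$, and later projections cannot increase it. The risk is therefore at most $2\lambda_i+C/n$. By Corollary 1(b) and the condition on $\sigma_n$, this is $O(m^{-e_2(r_i,a_i)})$. ∎
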